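# An 8/5-Approximation for Two-Stage Stochastic Location Problems with Order-Preserving Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage stochastic facility location with explicitly listed scenarios, each having its own metric. Clients are connected to facilities directly, by shared trees, or in both ways. For order-preserving metrics, Willamowski and Bley obtained the factor $2.375+\varepsilon$ for all three connection types. We give a deterministic $8/5$-approximation under the same assumptions; the known hardness bound is about $1.463$. The algorithm rounds a linear program, and its analysis treats a direct connection as a special case of a tree connection.

For arbitrary metrics and $m\ge 4$ scenarios, the algorithm achieves the factor $1+\ln m+\varepsilon$, whose leading term is optimal unless P = NP. For order-preserving metrics, we also reduce the factors for two-stage capacitated-cable facility location and two-stage capacitated location routing from $6.236+\varepsilon$ and $4.718+\varepsilon$ to $4.14$.

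## 1 Introduction

The approximability of the metric uncapacitated facility location (UFL) problem has recently been settled. No factor below $\alpha_*\approx1.463$, the root of $\alpha=1+2e^{-\alpha}$, is possible unless P = NP [5, 13]. For many years the best upper bound was $1.488$, due to Li [8]. OpenAI's analysis [9] of the iterative rounding framework of Byrka et al. [2] yields $\alpha_*+\varepsilon$, and Hajiaghayi, Mahdian, and Mirrokni [6] attain $\alpha_*$ itself. These algorithms use the numerical distances of one metric and open all facilities in one stage.

In the two-stage stochastic version (tsUFL), introduced by Ravi and Sinha [10], some facilities are opened in advance and the others after a random scenario has been revealed. LP-based algorithms for it are developed, for example, by Byrka and Srinivasan [3]. Ye and Zhang [16] achieve the factor $1.86$ when the metrics of the scenarios differ only by inflation factors. Willamowski and Bley [15] introduced the more general *order-preserving* metrics. These only require each facility to rank the other facilities in the same way in every scenario. They also introduced tree connections into the model. By combining local search with cost scaling and greedy augmentation, they obtained the factor $2.375+\varepsilon$. We know of no better published bound in their setting.

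We use the scenario model of [15]. An instance has a set $\mathcal C$ of clients, a set $\mathcal F$ of $n$ facilities with first-stage costs $f_i$, and a list of $m$ scenarios. Scenario $k$ has a probability $p_k$, second-stage costs $f_i^k$, demands $d_j^k$, and a metric $c^k$ on $\mathcal C\cup\mathcal F$. All data are nonnegative rationals. A solution opens $F\subseteq\mathcal F$ in the first stage and $F^k\subseteq\mathcal F$ in scenario $k$. Its *facility cost* is

$$C_F=\sum_{i\in F}f_i+\sum_{k=1}^m p_k\sum_{i\in F^k}f_i^k .$$

Its *service cost* $C_S$ is the expected cost of connecting the clients to $F\cup F^k$, and we minimize $C_F+C_S$. The problems differ in the connection type.

- In **tsUFL**, client $j$ pays $d_j^k$ times its distance to an open facility.
- In **tsUFL-T**, the set $\mathcal C_+^k$ of clients with positive demand is covered by trees. Each tree consists of such clients and exactly one open facility. We pay the total length.
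- In **tsUFL-DT**, both connections are built and paid for.

Two further problems have a capacity $U$. In capacitated-cable facility location (**tsCCFL**), demands are routed to open facilities along trees, which may overlap and may use Steiner nodes. Enough cables of capacity $U$ must be installed to carry the flow, and each cable costs the length of its edge. In capacitated location routing (**tsCLR**), demands are distributed over tours. Each tour contains one open facility and serves at most $U$ units, and we pay the total length.

For order-preserving metrics we prove the following factors. All our algorithms are deterministic.

| Problem | Willamowski and Bley [15] | This paper |
|---|---|---|
| tsUFL, tsUFL-T, tsUFL-DT | $2.375+\varepsilon$ | $1.6$ |
| tsCCFL, unit demands | $3.9+\varepsilon$ | $3.28$ |
| tsCCFL, general demands | $6.236+\varepsilon$ | $4.14$ |
| tsCLR | $4.718+\varepsilon$ | $4.14$ |

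We also relax the assumption on the metrics. If the scenarios are partitioned into $\ell\ge4$ order-preserving classes, we obtain the factor $1+\ln\ell+\varepsilon$ for tsUFL(-T, -DT). Taking $\ell=m$ covers arbitrary metrics.

Our algorithm builds polynomially many solutions in parallel and distributes copies of the fractionally opened facilities among them. Most copies are spread as if at random. This gives the exponential bounds familiar from Chudak and Shmoys [4] and Byrka and Aardal [1]. Each remaining copy goes to the solution in which it is farthest from an open facility. Like the basic rounding in [2], this rule only needs each facility's ranking of the other facilities. The main step of the analysis is a potential argument along Kruskal's algorithm, which gives tree connections the same factor as direct ones.

Section 2 discusses the metrics and the relaxation. Section 3 contains the algorithm and the main theorems. Sections 4 and 5 treat tsCCFL and tsCLR, and Section 6 concludes. The potential argument is carried out in the appendix.

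## 2 Mutable Metrics and a Linear Relaxation

For a metric $c$, let $c(K,S)$ be the smallest distance between the sets $K$ and $S$, with $c(K,\emptyset)=\infty$. We omit braces around single points. For $x\in\mathbb R_{\ge0}^{\mathcal F}$ we write $x(A)=\sum_{i\in A}x_i$ and $|x|=x(\mathcal F)$.

**Definition 1 ([15])** *A family of metrics is* order-preserving *if, for every facility $i$, the other facilities can be listed so that their distances from $i$ are nondecreasing in every metric of the family.*

Unless P = NP, none of tsUFL(-T, -DT) has a $1.463$-approximation for order-preserving metrics. For arbitrary metrics, none has a $(1-\varepsilon)\ln m$-approximation [15, Section 2].

We assume that the input includes a partition of the scenarios into $\ell$ *classes*, each with order-preserving metrics. The main case is $\ell=1$. Let $\bar c$ be the sum of the metrics of a class, and let $k$ be a scenario in it. By Definition 1, $\bar c(i,h)\le\bar c(i,h')$ implies $c^k(i,h)\le c^k(i,h')$ for all facilities $i,h,h'$. Hence, for $i\in\mathcal F$ and $S,S'\subseteq\mathcal F$,

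$$\bar c(i,S)\le\bar c(i,S')\quad\Longrightarrow\quad c^k(i,S)\le c^k(i,S').\tag{1}$$

Now fix a metric $c$ and a nonempty client set $X$. For nonempty $S\subseteq\mathcal F$, let $T_X(S)$ be the minimum cost of a tree connection of $X$ to $S$. In particular, $T_{\{j\}}(S)=c(j,S)$. Let $\mathcal K_X(t)$ be the set of components of the graph on $X$ formed by the edges of length at most $t$.

**Lemma 2** *For every nonempty $S\subseteq\mathcal F$,*

$$T_X(S)=\int_0^\infty\bigl|\{K\in\mathcal K_X(t):c(K,S)>t\}\bigr|\,dt .$$

*Proof.* After contracting $S$ to a root, an optimal tree connection is a minimum spanning tree. The number of its edges longer than $t$ equals the number of components, formed by the edges of length at most $t$, that do not contain the root. This number is the integrand. ∎

Let $\Gamma_t(K)=\{i\in\mathcal F:c(K,i)\le t\}$. For $z\in\mathbb R_{\ge0}^{\mathcal F}$ with $|z|\ge1$, define

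$$\Psi_X(z)=\int_0^\infty\sum_{K\in\mathcal K_X(t)}\bigl(1-z(\Gamma_t(K))\bigr)^+dt .$$

By Lemma 2, $\Psi_X(z)=T_X(S)$ if $z$ is integral with support $S$. A superscript $k$ on $T$ or $\Psi$ indicates the metric $c^k$.

We describe the connections of scenario $k$ by a list $\mathcal X^k$ of client sets with weights $\omega_X^k$. Direct connections contribute every singleton $\{j\}$ with weight $d_j^k$. Tree connections contribute $\mathcal C_+^k$ with weight $1$, if this set is nonempty. In all three problems, the service cost of scenario $k$ is then $\sum_{X\in\mathcal X^k}\omega_X^kT_X^k(F\cup F^k)$.

For parameters $\gamma,\alpha>0$, our relaxation is

$$\min\ \gamma\Bigl(\sum_if_iy_i+\sum_kp_k\sum_if_i^ky_i^k\Bigr)+\alpha\sum_kp_k\sum_{X\in\mathcal X^k}\omega_X^k\,\Psi_X^k(y+y^k)\tag{LP}$$

over $y,y^1,\dots,y^m\in[0,1]^{\mathcal F}$, subject to $|y+y^k|\ge1$ whenever $\mathcal X^k$ is nonempty.

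The sets $K$ and $\Gamma_t(K)$ change only when $t$ equals an input distance, and the integrand vanishes beyond the largest distance. One auxiliary variable for each positive part therefore turns (LP) into a linear program of polynomial size. For every feasible solution with costs $C_F^*$ and $C_S^*$, the value of (LP) is at most $\gamma C_F^*+\alpha C_S^*$.

## 3 Spread and Fill Algorithm

The algorithm has a rate $\lambda$ for the spread copies and rates $\mu_1,\mu_2$ for the remaining copies of the two stages. A tolerance $\delta$ absorbs rounding errors.

**Definition 3** *Positive rationals $(\lambda,\mu_1,\mu_2,\delta,\alpha)$ with $\alpha\ge1$ are* admissible *if there is a continuous, piecewise linear, concave, nondecreasing function $g$ on $[0,1]$ with $g(0)=0$ such that*

$$e^{-\lambda}+\delta-\mu_1ae^{-\lambda(1-a)}-\mu_2(v-a)\le g(1-v)\qquad(0\le a\le v\le1),\tag{2}$$

$$e^{-\lambda u}-ue^{-\lambda}+2g(1-u)\le(\alpha-\delta)(1-u)\qquad(0\le u\le1).\tag{3}$$

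We fix admissible parameters and put $\gamma=\lambda+\max\{\ell\mu_1,\mu_2\}$. Concrete values are chosen in Section 3.3.

### 3.1 Algorithm

After solving (LP), we compute *test vectors*. These describe the facility sets that the rounded solutions should hit.

**The sweep.** Fix a scenario $k$ and $X\in\mathcal X^k$. Let $c=c^k$ and $z=y+y^k$, and fix a minimum spanning tree of $X$. We increase a time $t$ from $0$ and maintain a partition of $X$ into components. Each component $K$ has a vector $0\le x_K\le z$ with $|x_K|\le1$. We call $K$ *full* if $|x_K|=1$, and *growing* otherwise. Initially, the components are singletons and their vectors are zero.

To *insert* a facility $i$ into a vector $x$ with $x_i=0$ means to set $x_i:=\min\{z_i,1-|x|\}$. At time $t$ we process the following events one by one, with arrivals before merges.

- *Arrival.* If $K$ is growing, $z_i>0$, and $c(K,i)=t$, insert $i$ into $x_K$.
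- *Merge.* A spanning tree edge of length $t$ unites two components $K_1,K_2$. If at least one is full, the union inherits the vector of a full one. Otherwise let $A_1,A_2$ be the supports of their vectors. Start from $x_{K_1}$ and insert the facilities $i\in A_2\setminus A_1$ in nondecreasing order of $r(i,K_2)$, where
$$r(i,K)=\max_{j\in K}c(i,j).$$

Between event times the partition is $\mathcal K_X(t)$, and $x_K$ is supported on $\Gamma_t(K)$. If $K$ is growing, $x_K$ equals $z$ on this set. Consequently,

$$\Psi_X(z)=\int_0^\infty\sum_{K\in\mathcal K_X(t)}(1-|x_K|)\,dt.\tag{4}$$

Since $|z|\ge1$, the sweep ends with a full component. The test vectors of scenario $k$ are all vectors that occur in its sweeps. Let $\mathcal A$ be the family of supports of the test vectors of all scenarios. It has polynomial size.

**The rounding.** Put $\eta=\delta/6$ and $N=\lceil\max\{2,\ n/\eta,\ |\mathcal A|/\eta^2\}\rceil$. We maintain $N$ sets of facilities. For $A\subseteq\mathcal F$, let $\operatorname{miss}(A)$ be the fraction of these sets that are currently disjoint from $A$. We use two operations, each defined for a vector $q\in[0,1]^{\mathcal F}$. Adding a facility to a set that already contains it has no effect.

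- Spread$(q)$ distributes $\lfloor\lambda Nq_i\rfloor$ copies of each facility $i$ among the sets so that
$$\operatorname{miss}_{\rm after}(A)\le\operatorname{miss}_{\rm before}(A)\,e^{-\lambda q(A)}+2\eta\qquad\text{for all }A\in\mathcal A.\tag{5}$$
- Fill$(q,\mu,c)$ processes $\lfloor\mu Nq_i\rfloor$ copies of each facility $i$, in any order. It adds each copy to a set $S$ that currently maximizes $c(i,S)$.

> **Spread and Fill**
>
> **Input:** An instance of tsUFL(-T, -DT) with $\ell$ classes, and admissible parameters.
> **Output:** A feasible solution.
>
> 1. Solve (LP) and compute the test vectors.
> 2. Start with empty sets $S_1,\dots,S_N$ and apply Spread$(y)$.
> 3. For each class, apply Fill$(y,\mu_1,\bar c)$, where $\bar c$ is the sum of its metrics.
> 4. For each scenario $k$, make duplicates $S_1^k,\dots,S_N^k$ of $S_1,\dots,S_N$. Apply Spread$(y^k)$ and then Fill$(y^k,\mu_2,c^k)$ to the duplicates.
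> 5. For each $s$, form the solution with $F=S_s$, $F^k=S_s^k\setminus S_s$, and optimal connections. Return the cheapest of these $N$ solutions.

**Lemma 4** *A distribution of the copies satisfying (5) exists and can be computed deterministically in time polynomial in $N$ and the number of copies.*

*Proof.* Put each copy into a uniformly random set, independently. For $A\in\mathcal A$, let $M_A$ and $Z_A$ be the numbers of sets disjoint from $A$ before and after the operation. Let $n_A$ be the number of copies of facilities in $A$. Then $0\le\lambda q(A)-n_A/N\le\eta$, so

$$\mathbb EZ_A=M_A(1-1/N)^{n_A}\le M_Ae^{-\lambda q(A)}+\eta N .$$

Two given sets both receive none of these copies with probability $(1-2/N)^{n_A}\le(1-1/N)^{2n_A}$. Hence $\operatorname{Var}Z_A\le N$, and $\sum_A(Z_A-\mathbb EZ_A)^2$ has expectation at most $|\mathcal A|N\le\eta^2N^2$.

After some copies have been placed, the same formulas give the first two conditional moments of each $Z_A$ exactly. The method of conditional expectations therefore finds a placement for which the sum is at most $\eta^2N^2$. This placement has $Z_A\le\mathbb EZ_A+\eta N$ for all $A$, which gives (5). ∎

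### 3.2 Analysis

Fix a scenario $k$ with $\mathcal X^k$ nonempty, and write $c=c^k$. Let $S$ be chosen uniformly from the final sets $S_1^k,\dots,S_N^k$. For a point or a set of points $K$, define

$$\rho(K)=\max_s\,c(K,S_s^k).$$

Let $x$ be a test vector of this scenario, with support $A$. We call $i\in A$ *effective* for $x$ if $c(i,i')<\rho(i)$ for all $i'\in A$. Let $v(x)$ be the sum of $x_i$ over the effective facilities.

**Lemma 5** *Every test vector $x$ of the scenario, with support $A$, satisfies*

$$\Pr[S\cap A=\emptyset]\le\alpha(1-|x|)+g(1-v(x)).\tag{6}$$

*If all facilities of $A$ are effective, then*

$$\Pr[S\cap A=\emptyset]\le\alpha(1-|x|)-2g(1-|x|).\tag{7}$$

*Moreover, $S$ is never empty.*

**Lemma 6** *For every $X\in\mathcal X^k$, we have $\mathbb E\,T_X^k(S)\le\alpha\,\Psi_X^k(y+y^k)$.*

*Proof (Lemma 5).* Write $x=x'+x''$ with $0\le x'\le y$ and $0\le x''\le y^k$. Let $E$ be the set of effective facilities, and put $u=|x|$, $v=x(E)$, and $a=x'(E)$.

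Consider a copy of some $i\in E$ placed by Fill, either in the call for the class of $k$ in Step 3 or in the call for scenario $k$ in Step 4. The receiving set maximizes the current distance from $i$ in the metric $c$; for Step 3 this follows from (1). Sets only grow, so this distance is at least $\rho(i)$. Since $i$ is effective, the receiving set was disjoint from $A$, and afterwards it contains $i\in A$. Thus every such copy decreases $\operatorname{miss}(A)$ by exactly $1/N$.

Rounding down the numbers of copies loses at most $n\le\eta N$ copies in one call. Together with (5), this shows that after Step 3

$$\operatorname{miss}(A)\le e^{-\lambda|x'|}-\mu_1a+3\eta .$$

In Step 4, Spread leaves at most $e^{-\lambda|x''|}$ times this value, plus $2\eta$. Fill then subtracts at least $\mu_2(v-a)-\eta$. Since $|x''|\le u-a$, we obtain

$$\Pr[S\cap A=\emptyset]\le e^{-\lambda u}+\delta-\mu_1ae^{-\lambda(u-a)}-\mu_2(v-a).\tag{8}$$

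By convexity, $e^{-\lambda u}\le e^{-\lambda}+(1-u)$. Also $e^{-\lambda(u-a)}\ge e^{-\lambda(1-a)}$. Hence (6) follows from (8), (2), and $\alpha\ge1$.

Now suppose that $v=u$. If $u>0$, put $b=a/u$. Condition (2) at the pair $(b,1)$ gives

$$\mu_1ae^{-\lambda(u-a)}+\mu_2(u-a)\ge u\bigl(\mu_1be^{-\lambda(1-b)}+\mu_2(1-b)\bigr)\ge u(e^{-\lambda}+\delta).$$

The resulting inequality is trivial for $u=0$. So (8) is at most $e^{-\lambda u}-ue^{-\lambda}+\delta(1-u)$, and (3) yields (7).

Finally, suppose that some $S_s^k$ is empty. Then $\rho\equiv\infty$, and all facilities in any support are effective. For a test vector with $|x|=1$, inequality (6) says that every set meets its support. This is a contradiction. ∎

Lemma 6 is proved in the appendix. The idea is that, during the sweep, (7) builds up savings that pay for the later excess in (6). The savings of two merging components suffice for their union because $g$ is concave.

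**Theorem 7** *For admissible parameters and an instance of tsUFL(-T, -DT) with $\ell$ order-preserving classes,* **Spread and Fill** *returns a solution with*

$$C_F+C_S\le\bigl(\lambda+\max\{\ell\mu_1,\mu_2\}\bigr)\,C_F^*+\alpha\,C_S^*,$$

*where $C_F^*$ and $C_S^*$ are the costs of an arbitrary feasible solution. The running time is polynomial in the input size and in $\lambda,\mu_1,\mu_2,1/\delta$.*

*Proof.* All $N$ solutions are feasible by Lemma 5. Facility $i$ is opened in the first stage in at most $(\lambda+\ell\mu_1)Ny_i$ of them. It is opened in the second stage of scenario $k$ in at most $(\lambda+\mu_2)Ny_i^k$ of them. Together with Lemma 6, this bounds their average cost by the value of (LP), which is at most $\gamma C_F^*+\alpha C_S^*$. The bound on the running time follows from Lemma 4 and the polynomial sizes of (LP) and $\mathcal A$. ∎

### 3.3 Choice of Parameters

**Theorem 8** **Spread and Fill** *is a deterministic polynomial-time $8/5$-approximation algorithm for tsUFL, tsUFL-T, and tsUFL-DT with order-preserving metrics.*

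*Proof.* We have $\ell=1$. Choose

$$\lambda=1.21,\qquad\mu_1=\mu_2=0.39,\qquad\delta=0.0005,\qquad\alpha=1.6,$$

so that $\gamma=1.6$. Define $g$ by

$$g(1-v)=\min\{0.299-0.116v,\ \ 0.318-0.228v,\ \ 0.39-0.39v\}.$$

This function has the shape required in Definition 3. By Theorem 7, it remains to verify (2) and (3).

The function $\psi(a)=ae^{-\lambda(1-a)}$ is convex. Its tangent at $a_0$ is

$$a\longmapsto e^{-\lambda(1-a_0)}\bigl((1+\lambda a_0)a-\lambda a_0^2\bigr).$$

The tangents at $0$, $0.3$, and $0.57$ give, for $a\in[0,1]$,

$$\psi(a)\ge0.298a,\qquad\psi(a)\ge0.584a-0.047,\qquad\psi(a)\ge a-0.234 .$$

All three slopes are at most $1$. So for $a\le v$, the quantity $\psi(a)+(v-a)$ is at least each right-hand side evaluated at $v$. Since $e^{-\lambda}+\delta<0.2987$, the left-hand side of (2) is at most each of

$$0.2987-0.11622v,\qquad0.31703-0.22776v,\qquad0.38996-0.39v .$$

On $[0,1]$, these lie below the three respective terms in the definition of $g$. This proves (2).

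The breakpoints of $u\mapsto g(1-u)$ are $19/112$ and $4/9$. On each of the three resulting intervals, the left-hand side of (3) is convex and the right-hand side is linear. It therefore suffices to check the endpoints:

| $u$ | $0$ | $19/112$ | $4/9$ | $1$ |
|---|---|---|---|---|
| left-hand side of (3) | $1.598$ | $<1.323$ | $<0.885$ | $0$ |
| right-hand side of (3) | $1.5995$ | $>1.328$ | $>0.888$ | $0$ |

This proves (3). ∎

For several classes and for the capacitated problems, we use a second family of parameters.

**Lemma 9** *Let $\lambda,\delta>0$ and $\theta\ge e^{-\lambda}+\delta$ be rational. Put $\mu_1=\theta$ and $\mu_2=(1+\lambda)\theta$. These parameters are admissible with $\alpha=1+\delta+2\mu_2$. If $\mu_2\le1/5$, they are also admissible with $\alpha=1+\delta+2\theta$.*

*Proof.* Let $g(p)=\min\{\theta,\mu_2p\}$. The left-hand side of (2) is clearly at most $\theta$. The tangent at $1$ gives $ae^{-\lambda(1-a)}\ge1-(1+\lambda)(1-a)$. So this side is also at most $\mu_2(1-a)-\mu_2(v-a)=\mu_2(1-v)$, which proves (2).

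Convexity gives $e^{-\lambda u}-ue^{-\lambda}\le1-u$. This proves (3) for the first value of $\alpha$.

For the second value, (3) holds with equality at $u=0$ and $u=1$. It remains to check the breakpoint $1-u=1/(1+\lambda)$. There, $e^{-\lambda u}\le e^{1-\lambda}\le3\theta$. Hence the left-hand side is at most $5\theta=5\mu_2(1-u)\le1-u$. ∎

**Theorem 10** *Let $\varepsilon>0$. Given a partition of the scenarios into $\ell\ge4$ order-preserving classes,* **Spread and Fill** *is a polynomial-time $(1+\ln\ell+\varepsilon)$-approximation for tsUFL(-T, -DT). In particular, for arbitrary metrics and $m\ge4$ scenarios, it achieves the factor $1+\ln m+\varepsilon$.*

*Proof.* We may assume that $\varepsilon\le0.1$ is rational. Choose a rational $\lambda\in[\ln\ell,\ \ln\ell+\varepsilon/2]$, and put $\delta=\varepsilon/(2\ell)$ and $\theta=1/\ell+\delta$. In Lemma 9 we then have

$$\ell\mu_1=1+\varepsilon/2,\qquad\mu_2\le1.05\,(1.05+\ln\ell)/\ell<0.65 .$$

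Thus $\gamma\le1+\ln\ell+\varepsilon$ and $\alpha=1+\delta+2\mu_2<2.32<1+\ln4$. Apply Theorem 7. For arbitrary metrics, let each scenario form its own class. ∎

## 4 Two-Stage Capacitated-Cable Facility Location

We follow the reduction of [15] to tsUFL-DT, which builds on Ravi and Sinha [11]. Given a capacitated instance, let $\mathcal J_b$ be the tsUFL-DT instance on the same clients and facilities in which all demands are multiplied by $b/U$.

**Lemma 11 ([15, proofs of Lemma 11 and Theorem 12])** *Consider an instance of tsCCFL.*

*(a) A solution with costs $C_F^*,C_S^*$ yields a solution of $\mathcal J_1$ with facility cost at most $C_F^*$, direct connection cost at most $C_S^*$, and tree connection cost at most $2C_S^*$.*

*(b) For unit demands, a solution of $\mathcal J_1$ can be converted in polynomial time into a tsCCFL solution of no greater cost.*

### 4.1 Unit Demands

**Theorem 12** *There is a $3.28$-approximation algorithm for tsCCFL with unit demands and order-preserving metrics.*

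*Proof.* Use the second part of Lemma 9 with $\lambda=3.09$, $\theta=0.046$, and $\delta=0.0004$. This is allowed because $e^{-3.09}<0.0456$ and $\mu_2=0.18814$. We obtain $\gamma=3.27814$ and $\alpha=1.0924$.

Run Spread and Fill on $\mathcal J_1$ and convert the result by Lemma 11(b). By Theorem 7 and Lemma 11(a), its cost is at most $\gamma C_F^*+3\alpha C_S^*\le3.28\,(C_F^*+C_S^*)$. ∎

### 4.2 General Demands

For general demands we use the tree splitting of Harks, König, and Matuschke [7]. We include its proof in the form needed here.

**Lemma 13** *A solution of $\mathcal J_2$ with service cost $C_S$ can be converted in polynomial time into a collection of trees for each scenario, with expected total length at most $C_S$. Each tree contains exactly one open facility and serves at most $U$ units of the original demand, and all demand is served. Only demands larger than $U$ are split, and each of them is served by parallel copies of one edge.*

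*Proof.* Fix a scenario, omit its index, and let $S$ be the set of open facilities. Serve each client with $d_j>U$ by $\lceil d_j/U\rceil\le2d_j/U$ copies of a shortest edge to $S$, and set its demand to zero. Split each tree of the tree connection at its facility, so that the facility has degree one in every resulting tree. Root these trees at their facilities.

While a tree has demand greater than $U$, choose a deepest client $j$ whose subtree has demand greater than $U$. Form one group for the demand of $j$, and one for each child subtree together with its edge to $j$. Merge two groups whenever their total demand is at most $U$. At the end, all groups except possibly one have demand in $(U/2,U]$.

Detach each group of the latter kind, keeping the node $j$ in the original tree. Join the group to $S$ by a shortest edge from one of the clients it serves. The length of this edge is at most $(2/U)\sum_hd_h\,c(h,S)$, where $h$ ranges over these clients. Each iteration serves at least one client, so the procedure terminates after polynomially many steps.

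Every original tree edge is used once. The new edges are paid for by the direct connections in $\mathcal J_2$, and each client is charged at most once. ∎

**Theorem 14** *There is a $4.14$-approximation algorithm for tsCCFL with general demands and order-preserving metrics.*

*Proof.* Use the second part of Lemma 9 with $\lambda=4.05$, $\theta=0.01745$, and $\delta=0.00002$. This is allowed because $e^{-4.05}<0.01743$ and $\mu_2<0.089$. We obtain $\gamma<4.14$ and $4\alpha=4.13968$.

By Lemma 11(a), $\mathcal J_2$ has a solution with facility cost at most $C_F^*$ and service cost at most $2C_S^*+2C_S^*$. Run Spread and Fill on $\mathcal J_2$, apply Lemma 13, and install one cable for each edge of each resulting tree. The total cost is at most $\gamma C_F^*+4\alpha C_S^*$. ∎

## 5 Two-Stage Capacitated Location Routing

The instance $\mathcal J_2$ also serves for tours.

**Lemma 15 ([15, Lemma 14])** *A tsCLR solution with costs $C_F^*,C_S^*$ yields a solution of $\mathcal J_2$ with facility cost at most $C_F^*$ and service cost at most $2C_S^*$.*

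**Theorem 16** *There is a $4.14$-approximation algorithm for tsCLR with order-preserving metrics.*

*Proof.* Double all metrics of $\mathcal J_2$ and run Spread and Fill with the parameters of Theorem 14. By Theorem 7 and Lemma 15, the costs of the result in the original metrics satisfy

$$C_F+2C_S\le\gamma C_F^*+4\alpha C_S^*\le4.14\,(C_F^*+C_S^*).$$

Apply Lemma 13, and turn each tree into a tour by doubling its edges and shortcutting. The tours respect the capacity and have expected total length at most $2C_S$. ∎

For comparison, Zhao, Xiao, and Wang [17] obtain the factors $4.091$ for splittable and $4.169$ for unsplittable demands in the deterministic problem.

## 6 Conclusion

For order-preserving metrics, the approximation thresholds of tsUFL, tsUFL-T, and tsUFL-DT lie between $1.463$ and $1.6$, unless P = NP. We have not closed this gap. One source of loss is that our analysis gives no credit for copies placed by Fill unless their facility is effective. It is open whether the factor $\alpha_*$ can be reached when the scenarios share only the rankings of the facilities.

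Our algorithm solves a linear program and maintains a large number of solutions. It would also be interesting to reach a similar factor with a method as simple as the local search of [15].

## Appendix

### A Subadditive Functional

For a nonnegative random variable $Y$ with finitely many values, put

$$D(Y)=\int_0^\infty g(\Pr[Y>s])\,ds .$$

This is a distortion functional in the sense of [14], and it depends only on the distribution of $Y$. The following property is standard. Its proof uses the minimization formula of [12].

**Lemma 17** *If $Y\le Y_1+Y_2$ on a common probability space, then $D(Y)\le D(Y_1)+D(Y_2)$.*

*Proof.* The function $g$ is a nonnegative combination of functions $p\mapsto\min\{p,q\}$ with $0<q\le1$. It suffices to treat one of these. Then

$$D(Y)=\min_{b\ge0}\bigl(qb+\mathbb E(Y-b)^+\bigr),$$

since $\mathbb E(Y-b)^+=\int_b^\infty\Pr[Y>s]\,ds$ and the integrand is nonincreasing. The claim follows from $(Y-b_1-b_2)^+\le(Y_1-b_1)^++(Y_2-b_2)^+$. ∎

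### Proof of Lemma 6

Consider the sweep for $X$, with $c=c^k$ and $z=y+y^k$. By Lemma 5, all values of $\rho$ are finite. We use two immediate facts. First, $\rho(K)$ does not increase when $K$ grows. Second, the triangle inequality gives

$$\rho(K)\le c(K,i)+\rho(i)\qquad\text{for all }i\in\mathcal F.\tag{9}$$

**Labels.** Let $K$ be a component at time $t$, with vector $x$ and support $A$. We maintain labels $w_i\ge0$ for $i\in A$ such that

$$c(K,i)+c(i,i')\le t+w_i\qquad\text{for all }i,i'\in A.\tag{10}$$

If $K$ is growing, we use the *standard labels*

$$w_i=c(K,i)+r(i,K),$$

together with an extra label $w_0=2t+\operatorname{diam}(K)$. Every facility of $A$ is within distance $t$ of $K$. Hence the standard labels satisfy (10), and $w_i\le w_0$.

The labels of a full component are specified below, at the event that makes it full. Afterwards they stay fixed and are inherited together with the vector. This preserves (10), since $t$ and $K$ only grow.

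If $w_i<\rho(K)-t$, then (10) and (9) give $c(i,i')<\rho(K)-c(K,i)\le\rho(i)$ for all $i'\in A$. Thus

$$w_i<\rho(K)-t\quad\Longrightarrow\quad i\text{ is effective for }x.\tag{11}$$

**The potential.** Let $W_K$ be a random variable that equals $w_i$ with probability $x_i$ for each $i\in A$. If $K$ is growing, it equals $w_0$ with the remaining probability $1-|x|$. Define

$$\tau_K=(\rho(K)-t)^+,\qquad\Phi_K=D(\min\{W_K,\tau_K\})=\int_0^{\tau_K}g(\Pr[W_K>s])\,ds .$$

All potentials are nonnegative. Before the events at time $0$ they are zero. We prove two claims.

**Claim A.** *Between events, $\Phi_K$ is continuous and piecewise linear in $t$. For all but finitely many $t$,*

$$\Pr[c(K,S)>t]+\frac{d\Phi_K}{dt}\le\alpha(1-|x_K|).$$

**Claim B.** *No event increases $\sum_K\Phi_K$.*

These claims imply the lemma. Indeed, sum Claim A over the components and integrate over time. By Claim B, the derivatives contribute at least the final total potential minus the initial one, and this difference is nonnegative. Lemma 2 and (4) then give $\mathbb E\,T_X(S)\le\alpha\Psi_X(z)$.

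*Proof of Claim A.* Between events only $\tau_K$ and $w_0$ change, so the first assertion is clear. If $t>\rho(K)$, both terms on the left-hand side vanish.

Let $t<\rho(K)$, and exclude the finitely many times at which $\tau_K$ equals a label. Since $A\subseteq\Gamma_t(K)$, we have $\Pr[c(K,S)>t]\le\Pr[S\cap A=\emptyset]$.

**Case 1:** $K$ is full, or $w_0>\tau_K$. Locally, only the upper limit of the integral defining $\Phi_K$ changes. By (11), $\Pr[W_K>\tau_K]\ge1-v(x)$. Therefore

$$\frac{d\Phi_K}{dt}=-g(\Pr[W_K>\tau_K])\le-g(1-v(x)),$$

and (6) gives the claim.

**Case 2:** $K$ is growing and $w_0<\tau_K$. All labels are below $\tau_K$, so all facilities of $A$ are effective by (11). Moreover, $\Phi_K=D(W_K)$. The largest value $w_0$ increases at rate $2$ and has probability $1-|x|$, while the other values are fixed. Hence $d\Phi_K/dt=2g(1-|x|)$, and (7) gives the claim. ∎

*Proof of Claim B.* At an arrival we use the standard labels, even if the component becomes full. This moves probability from $w_0$ to a label $w_i\le w_0$, so the potential does not increase.

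If a union inherits the vector of a full component, it has the same variable $W$ and no larger $\tau$. The potential of the other component disappears. Again the sum does not increase.

It remains to consider a merge of two growing components $K_1,K_2$ into $K$ at time $t$. Denote their supports by $A_1,A_2$ and their labels by $w^1,w^2$. It suffices to couple the three random variables so that

$$W_K\le W_{K_1}+W_{K_2}.\tag{12}$$

Indeed, $\tau_K\le\min\{\tau_{K_1},\tau_{K_2}\}$, so (12) implies

$$\min\{W_K,\tau_K\}\le\min\{W_{K_1},\tau_{K_1}\}+\min\{W_{K_2},\tau_{K_2}\}.$$

Lemma 17 then gives $\Phi_K\le\Phi_{K_1}+\Phi_{K_2}$.

An edge of length $t$ joins $K_1$ and $K_2$. Hence $r(i,K)\le r(i,K_1)+t+\operatorname{diam}(K_2)$, and likewise with the indices exchanged. Also $r(i,K)=\max\{r(i,K_1),r(i,K_2)\}$. It follows that

$$c(K,i)+r(i,K)\le\begin{cases}w_i^1+w_i^2,&i\in A_1\cap A_2,\\ w_i^1+w_0^2,&i\in A_1\setminus A_2,\\ w_0^1+w_i^2,&i\in A_2\setminus A_1.\end{cases}\tag{13}$$

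**Case 1:** $K$ is growing. Sample $i\in A_1\cup A_2$ with probability $z_i$, and the symbol $0$ with the remaining probability. For each of the three components, use its label of the sampled facility if that facility lies in its support, and use its extra label otherwise. This gives the correct three distributions.

For a sampled facility, (12) follows from (13). For the symbol $0$, it follows from

$$w_0=2t+\operatorname{diam}(K)\le3t+\operatorname{diam}(K_1)+\operatorname{diam}(K_2)\le w_0^1+w_0^2 .$$

**Case 2:** $K$ is full. Its vector $x$ equals $z$ on $A_1$, and $x(A_2\setminus A_1)=1-z(A_1)>0$. Let

$$R=\max\{r(i,K_2):i\in A_2\setminus A_1,\ x_i>0\}.$$

Give each $i\in A_1\setminus A_2$ the label $w_i=w_i^1+R$. Give all other facilities in the support their standard labels.

We check (10) for $i\in A_1\setminus A_2$. For $i'\in A_1$, it follows from (10) for $K_1$. For any other $i'$ in the support, it follows from

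$$c(i,i')\le r(i,K_1)+t+r(i',K_2)\le r(i,K_1)+t+R .$$

To construct the coupling, sample $i$ with probability $x_i$ and put $W_K=w_i$.

- If $i\in A_1\cap A_2$, put $(W_{K_1},W_{K_2})=(w_i^1,w_i^2)$.
- If $i\in A_2\setminus A_1$, put $(W_{K_1},W_{K_2})=(w_0^1,w_i^2)$.
- If $i\in A_1\setminus A_2$, put $W_{K_1}=w_i^1$. Draw $W_{K_2}$ proportionally from the part of its distribution that the first two cases have not used.

The variable $W_{K_1}$ has the correct distribution because $x(A_2\setminus A_1)=1-z(A_1)$. The unused part of the distribution of $W_{K_2}$ has mass $z_h-x_h$ at $w_h^2$ for each $h\in A_2\setminus A_1$, and mass $1-z(A_2)$ at $w_0^2$. Its total mass is $1-x(A_2)=x(A_1\setminus A_2)$. So $W_{K_2}$ has the correct distribution as well.

In the first two cases, (12) follows from (13). For the third case, we show that every unused value is at least $R$. If $h\in A_2\setminus A_1$ and $z_h>x_h$, the insertion order of the sweep gives $w_h^2\ge r(h,K_2)\ge R$. Also $w_0^2\ge t+\operatorname{diam}(K_2)\ge R$. Therefore

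$$W_K=w_i^1+R\le W_{K_1}+W_{K_2}.$$

This proves Claim B and completes the proof of Lemma 6. ∎
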